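\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\SP}{SP}

\title{A Short Proof of Uniform Ergodicity for the\\ Stereographic Projection Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-walk Metropolis on Euclidean space converges slowly from distant starting points, and heavy tails make matters worse. Yang, {\L}atuszy\'nski and Roberts moved the walk to a sphere, and proved that the resulting sampler is uniformly ergodic exactly when the transformed target density is bounded. We give a short, self-contained proof of their theorem. Both implications are read off from one formula, which expresses the transition kernel relative to the target itself. No lower bound on the density is needed, no part of the sphere is cut away, and no result of Markov chain theory is quoted. The assumption that the target is continuous drops out, and the same argument covers the multiple-try version of the sampler.
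\end{abstract}

\noindent\emph{MSC2020 subject classifications:} 60J05, 60J22, 65C05.

\noindent\emph{Keywords:} random walk Metropolis, stereographic projection, uniform ergodicity, minorization, heavy tails.

\section{Introduction}\label{sec-intro}

A Markov chain Monte Carlo (MCMC) run is often started with little knowledge of where the target density $\pi$ has its mass. It is therefore valuable for the chain to be uniformly ergodic, so that one burn-in period serves for all starting points. Random-walk Metropolis (RWM) on $\Reals^d$ does not have this property \citep{MT96}, and for heavy-tailed targets it also loses geometric ergodicity \citep{JH00}.

The Stereographic Projection Sampler (SPS) of \citet{YLR24} runs the random walk on the unit sphere $\Sd$, whose North Pole $N$ stands for the point at infinity. The basic result on SPS is their Theorem~2.1: for positive continuous $\pi$ and radius parameter $R$, the sampler is uniformly ergodic if and only if $\pi(x)(R^2+\|x\|^2)^d$ is bounded.

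This does not follow directly from the usual criterion for a compact set to be small \citep[Theorem~2.2]{RT96}. That criterion requires a density bounded away from zero, whereas the transformed density typically tends to zero at $N$. In addition, the proposal density vanishes on half of the sphere. The original proof deals with these two obstacles by two truncations. It removes a cap around $N$ to bound the target from below, and it trims the hemisphere of possible proposals to bound the proposal density from below. It then needs a uniform lower bound on the volume of the three-step paths between two points, and a perturbation estimate showing that half of that bound survives both truncations. The converse is quoted from \citet[Proposition~5.1]{RT96}.

The truncation near $N$ is needed only because paths are measured by surface area. If the intermediate states are integrated against the target instead, then small values of the density do no harm, and what remains is the fact that a positive continuous function on a compact set has a positive minimum. This leads to the following contributions.
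\begin{enumerate}
\item We write the SPS kernel in a form from which invariance, sufficiency and necessity can all be read off. See Proposition~\ref{prop-kernel}.
\item We prove the theorem in both directions, for every dimension, radius and step size, without truncation and without continuity of $\pi$. The failure of geometric ergodicity in the unbounded case is included. See Theorem~\ref{thm-main} and Section~\ref{proof-main}.
\item We show that the argument applies to the multiple-try sampler of \citet{WY25}, with a rate that does not depend on the number of tries. See Corollary~\ref{cor-mtm}.
\end{enumerate}

Several later papers extend the theorem. \citet[Theorem~1]{GLRY26} prove an analogue for their sub-Cauchy sampler, and their proof follows the truncation argument just described. That argument is the simplest earlier proof known to us, and it is the one we compare with. The sufficient condition has also been extended to families of projections by \citet[Lemma~4.1]{BLR24}, and to multiple tries by \citet[Theorem~2.4]{WY25}.

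The ingredients used here are classical, and we claim only their combination. Minorizing a Metropolis--Hastings kernel by its own target is the standard treatment of the independence sampler \citep{Tie94,MT96}. \citet[Section~3.3]{RR04} point out that an upper bound on the target suffices for smallness when the proposal density is bounded below. The choice of three steps is due to \citet{YLR24}, who also treat the last of the three moves as we treat all of them. The obstruction caused by rejection probabilities close to one goes back to \citet{RT96}. We use it in the elementary form found in \citet[Lemma~1]{Wan20}; see also \citet{BJ22}.

Section~\ref{sec-results} describes the samplers and states the results, and Section~\ref{sec-discuss} comments on their scope. All proofs are in the supplement that follows.

\section{Uniform Ergodicity of Stereographic Samplers}\label{sec-results}

\subsection{Stereographic Projection Sampler (SPS)}

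Fix $d\ge1$, $R>0$ and $h>0$. Throughout, $\pi:\Reals^d\to(0,\infty)$ is a measurable probability density, and $\pi$ also denotes the corresponding distribution. Let $\sigma$ be surface measure on the unit sphere $\Sd\subset\Reals^{d+1}$, and let $N=(0,\dots,0,1)$. The stereographic projection $\SP:\Sd\setminus\{N\}\to\Reals^d$ is the bijection with inverse
\[
\SP^{-1}(x)=\frac{\bigl(2Rx,\ \|x\|^2-R^2\bigr)}{\|x\|^2+R^2}.
\]
The differential of $\SP^{-1}$ at $x$ multiplies all lengths by $2R/(R^2+\|x\|^2)$. Hence $\SP^{-1}$ carries $\pi$ to the probability measure
\begin{equation}\label{eq-target}
\Pi(\dee z)=p(z)\,\sigma(\dee z),\qquad
p(z)=(2R)^{-d}\,\pi(x)\,(R^2+\|x\|^2)^d,\quad x=\SP(z).
\end{equation}
We view $\Pi$ as a measure on all of $\Sd$. It has no atoms, and it gives positive mass to every nonempty open set. The function $p$ is left undefined at $N$.

In these coordinates, Algorithm~1 of \citet{YLR24} takes the following form.

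\begin{algo}[SPS]
From the state $z=\SP^{-1}(x)$:
\begin{itemize}
\item draw $\xi\sim\mathcal{N}(0,h^2I_d)$ in the tangent space $z^\perp$, and set $w=(z+\xi)/\|z+\xi\|$;
\item move to $w$ with probability $1\wedge\frac{p(w)}{p(z)}$, and otherwise stay at $z$;
\item report the image of the new state under $\SP$.
\end{itemize}
\end{algo}

Let $P$ be the transition kernel of this chain on $\Sd\setminus\{N\}$, and let $r(z)$ be the probability of rejection at $z$. We write $a\vee b$ for the maximum of $a$ and $b$. The next proposition contains all that we need to know about $P$.

\begin{proposition}\label{prop-kernel}
There is a continuous symmetric function $q:\Sd\times\Sd\to[0,\infty)$, positive whenever $z\cdot w>0$, such that
\begin{equation}\label{eq-kernel}
P(z,\dee w)=\frac{q(z,w)}{p(z)\vee p(w)}\,\Pi(\dee w)+r(z)\,\delta_z(\dee w).
\end{equation}
In particular, $\Pi P=\Pi$.
\end{proposition}
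\begin{proof}
See Section~\ref{proof-kernel}.
\end{proof}

With $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$, put
\[
\Delta_n(z)=\|P^n(z,\cdot)-\Pi\|_{\TV},\qquad z\ne N.
\]
Since $\SP$ is a homeomorphism, $\Delta_n(z)$ is also the distance to $\pi$ after $n$ steps of the chain on $\Reals^d$ started at $\SP(z)$. The sampler is \emph{uniformly ergodic} if, for every $\delta>0$, there is an $n\ge1$ with $\sup_z\Delta_n(z)\le\delta$. It is \emph{geometrically ergodic} if there are a constant $\rho<1$ and a finite function $C$ with $\Delta_n(z)\le C(z)\rho^n$ for all $z$ and $n$.

For continuous $\pi$, the equivalence below is Theorem~2.1 of \citet{YLR24}, and the last assertion is the first item of their Remark~2.1.

\begin{theorem}\label{thm-main}
For any positive probability density $\pi$ on $\Reals^d$, uniform ergodicity of SPS is equivalent to
\begin{equation}\label{eq-cond}
\sup_{x\in\Reals^d}\pi(x)(R^2+\|x\|^2)^d<\infty .
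\end{equation}
When \eqref{eq-cond} holds, there is an $\epsilon\in(0,1)$ such that
\begin{equation}\label{eq-rate}
\Delta_n(z)\le(1-\epsilon)^{\lfloor n/3\rfloor}\qquad\text{for all $z\neq N$ and $n\ge0$.}
\end{equation}
When \eqref{eq-cond} fails, SPS is not geometrically ergodic.
\end{theorem}
\begin{proof}
See Section~\ref{proof-main}.
\end{proof}

\begin{example}
For a multivariate Student $t$ target with $\nu$ degrees of freedom, $p$ is of order $\|x\|^{d-\nu}$ as $\|x\|\to\infty$. So SPS is uniformly ergodic for $\nu\ge d$, and it is not geometrically ergodic for $\nu<d$. When $\nu>d$, the density $p$ tends to zero at $N$, and the proof needs no extra step for this.
\end{example}

\begin{remark}
Geometric ergodicity is sometimes required only from almost every starting point. The proof then bounds $p$ almost everywhere. For continuous $\pi$ this again gives \eqref{eq-cond}, so in that case the theorem holds under either definition.
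\end{remark}

\subsection{Stereographic Multiple-Try Metropolis (SMTM)}

This subsection is an application and is not needed for Theorem~\ref{thm-main}. Fix an integer $K\ge1$ and an exponent $a\in[0,1]$. The choices $a=1$ and $a=1/2$ below give the globally and locally balanced samplers of \citet{WY25}.

\begin{algo}[SMTM]
From the state $z$:
\begin{itemize}
\item draw $K$ independent SPS proposals $w_1,\dots,w_K$ from $z$, and select $w=w_j$ with probability $s=p(w_j)^a\big/\sum_{i}p(w_i)^a$;
\item draw $K-1$ independent SPS proposals $z_1,\dots,z_{K-1}$ from $w$, and set $s'=p(z)^a\big/\bigl(p(z)^a+\sum_{i}p(z_i)^a\bigr)$;
\item move to $w$ with probability $1\wedge\frac{p(w)s'}{p(z)s}$, and otherwise stay at $z$.
\end{itemize}
\end{algo}

The following result contains their Theorem~2.4.

\begin{corollary}\label{cor-mtm}
Under \eqref{eq-cond}, SMTM satisfies \eqref{eq-rate} with an $\epsilon$ that depends on neither $K$ nor $a$.
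\end{corollary}
\begin{proof}
See Section~\ref{proof-mtm}.
\end{proof}

\section{Discussion}\label{sec-discuss}

Formula \eqref{eq-kernel} explains why the criterion involves only an upper bound on the density. Relative to $\Pi$, the density $p$ enters the accepted moves only through the denominator $p(z)\vee p(w)$. A bound on this denominator gives a minorization, and a large value of it holds the chain in place. We close with two limits of the method.

\begin{itemize}
\item \emph{Dependence on the dimension}: like the original proof, ours gives no useful control of $\epsilon$ as $d$ grows. Polynomial mixing times from warm starts, under further assumptions on the target, are proved by \citet{MFY26}.
\item \emph{Piecewise deterministic samplers}: the argument relies on an accept--reject step. It does not address the separate sufficient condition that \citet{YLR24} give for their Stereographic Bouncy Particle Sampler.
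\end{itemize}

\bigskip
\begin{center}
{\Large Supplement}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{prop-kernel}}\label{proof-kernel}

\begin{proof}
We take $q(z,\cdot)$ to be the $\sigma$-density of the proposal. Write $\xi=(\tan\theta)\,e$, where $e$ is a unit vector in $z^\perp$ and $\theta$ is an acute angle, so that $w=(\cos\theta)z+(\sin\theta)e$. In these polar coordinates,
\[
\dee\xi=\frac{\tan^{d-1}\theta}{\cos^2\theta}\,\dee\theta\,\dee e,
\qquad
\sigma(\dee w)=\sin^{d-1}\theta\,\dee\theta\,\dee e,
\]
where $\dee e$ is counting measure if $d=1$. With $t=z\cdot w=\cos\theta$, we get $\dee\xi=t^{-(d+1)}\sigma(\dee w)$ and $\|\xi\|^2=t^{-2}-1$. Therefore, for a constant $c=c(d,h)>0$,
\[
q(z,w)=
\begin{cases}
c\,t^{-(d+1)}\exp\bigl(-1/(2h^2t^2)\bigr), & t>0,\\
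0, & t\le0 .
\end{cases}
\]
This is a continuous function of $t=z\cdot w$, also at $t=0$, so $q$ has the stated properties. Formula \eqref{eq-kernel} follows from
\[
\Bigl(1\wedge\frac{p(w)}{p(z)}\Bigr)\sigma(\dee w)=\frac{\Pi(\dee w)}{p(z)\vee p(w)} .
\]
By \eqref{eq-kernel}, the measure $\Pi(\dee z)P(z,\dee w)$ is symmetric in $(z,w)$. Its two marginals, $\Pi$ and $\Pi P$, therefore agree.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}\label{proof-main}

\begin{proof}
By \eqref{eq-target}, condition \eqref{eq-cond} says that $p$ is bounded.

\medskip\noindent\emph{Sufficiency.}
Suppose that $p\le M$. Then \eqref{eq-kernel} gives
\begin{equation}\label{eq-one}
P(z,\dee w)\ge M^{-1}q(z,w)\,\Pi(\dee w).
\end{equation}
Applying this three times, we obtain
\[
P^3(z,\dee w)\ge M^{-3}k(z,w)\,\Pi(\dee w),\qquad
k(z,w):=\iint q(z,u)\,q(u,v)\,q(v,w)\,\Pi(\dee u)\,\Pi(\dee v).
\]
The function $k$ is defined on the whole compact space $\Sd\times\Sd$, and it is continuous there by bounded convergence. It is also positive. Indeed, if $u$ and $v$ trisect a shortest arc from $z$ to $w$, then each piece spans at most $60^\circ$, so the integrand is positive at $(u,v)$. By continuity the integrand is positive on a neighborhood of $(u,v)$, and this neighborhood has positive $\Pi\otimes\Pi$-measure. Hence $\min k>0$, and there is an $\epsilon\in(0,1)$, depending only on $M$ and $k$, with
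\[
P^3(z,\cdot)\ge\epsilon\,\Pi\qquad\text{for all }z\ne N.
\]

Doeblin's argument now applies. Write $P^3(z,\cdot)=\epsilon\Pi+(1-\epsilon)T(z,\cdot)$, where $T$ is a Markov kernel. From $\Pi P=\Pi$ we get $\Pi T=\Pi$, and by induction
\[
P^{3m}(z,\cdot)-\Pi=(1-\epsilon)^m\bigl(T^m(z,\cdot)-\Pi\bigr).
\]
Thus $\Delta_{3m}(z)\le(1-\epsilon)^m$. Since $\Delta_n(z)$ is nonincreasing in $n$, this proves \eqref{eq-rate} and uniform ergodicity.

\medskip\noindent\emph{Necessity.}
The first term of \eqref{eq-kernel} has total mass $1-r(z)$, and its denominator is at least $p(z)$. Also, $P^n(z,\{z\})\ge r(z)^n$ while $\Pi(\{z\})=0$. These two observations give
\[
1-r(z)\le\frac{\max q}{p(z)}
\qquad\text{and}\qquad
r(z)^n\le\Delta_n(z).
\]
If SPS is uniformly ergodic, choose $n$ with $\sup_z\Delta_n(z)\le1/2$. Then $r(z)\le\rho:=2^{-1/n}$ for all $z$. If SPS is geometrically ergodic with rate $\rho$, then $r(z)\le C(z)^{1/n}\rho$ for all $n$, so again $r(z)\le\rho$. In either case $\rho<1$, and
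\[
p(z)\le\frac{\max q}{1-\rho}\qquad\text{for all }z\neq N,
\]
which gives \eqref{eq-cond}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor-mtm}}\label{proof-mtm}

\begin{proof}
The proof of sufficiency used only \eqref{eq-one} and the invariance of $\Pi$, so we check these for SMTM. The product of the selection and acceptance probabilities is $s\wedge\frac{p(w)s'}{p(z)}$. Since the $K$ candidates are exchangeable, the accepted moves from $z$ have $\Pi$-density
\[
K\,q(z,w)\;\mathbb{E}\left[\frac{p(w)^{a-1}}{p(w)^a+A_z}\wedge\frac{p(z)^{a-1}}{p(z)^a+A_w}\right].
\]
Here $A_z$ and $A_w$ are independent, and they are the sums of $p^a$ over $K-1$ independent proposals from $z$ and from $w$, respectively. This density is symmetric in $(z,w)$, so $\Pi$ is invariant. If $p\le M$ and $0\le a\le1$, each fraction is at least $M^{a-1}/(KM^a)=1/(KM)$, which gives \eqref{eq-one}.
\end{proof}

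\end{document}
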